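\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumptions}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cR{{\mathcal R}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Id}{Id}

\title{Exact controllability of neural field equations by constant inputs\\ under a convex spectral condition}
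\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amari-type neural fields model the response of cortical tissue to an external input. This article asks when an input that is constant in time can steer such a field exactly between two arbitrary states in a prescribed time $T$. For nonlinear fields, this was known for weak coupling or short time. We consider an integrable convolution kernel and a non-decreasing transfer function that vanishes at zero and has slope at most one. We prove exact controllability in every $L^p(\R^d)$, $1\le p\le\infty$, with a linear bound on the input, whenever $2\pi i/T$ lies outside the convex hull of the spectrum of the linear field of slope one. For even kernels, this covers every coupling strength and every time horizon. For arbitrary kernels, it covers every time horizon at subcritical and critical coupling. Conversely, for $1<p<\infty$ and a transfer function differentiable at zero, a resonance of the linearization at zero makes the reachable set meagre. As a consequence, our condition is optimal among those that confine the spectrum to a convex set. The existence proof combines multipliers from absolute stability theory with a topological fixed-point argument. In a smaller parameter range, which strictly contains that of the known contraction synthesis, we also obtain uniqueness and a convergent iteration.
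\end{abstract}

\noindent\textbf{Key words.} Nonlinear control, exact controllability, constant inputs, neural field equations, Zames--Falb multipliers.

\smallskip
\noindent\textbf{MSC codes.} 93B05, 93C10, 93C20, 92C20, 47H10.

\section{Introduction}

The neural field models of Wilson and Cowan \cite{WC} and Amari \cite{Am} treat the cortex as a continuum of interacting neural populations. A static visual stimulus or a direct current applied to the tissue enters these models as an input that varies in space but not in time. It is therefore natural to ask which activity patterns such an input can produce at a given instant.

We study this question for the Amari-type equation
\begin{equation}\label{NF}\tag{NF}
\begin{split}
\partial_t a(x,t)&=-\alpha a(x,t)+\mu\int_{\R^d}\omega(x-y)f(a(y,t))\,dy+I(x),\qquad x\in\R^d,\ t\ge0,\\
a(x,0)&=a_0(x).
\end{split}
\end{equation}
The unknown $a$ is the mean membrane potential, $\alpha>0$ is its decay rate, $\mu>0$ is the coupling strength, $\omega$ is the connectivity kernel and $f$ is the transfer function. Given $T>0$ and a target $a_1$, we look for $I$ such that $a(\cdot,T)=a_1$.

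Tamekue, Prandi and Chitour \cite{TPC} introduced this problem and treated small time horizons. To our knowledge, the strongest result so far is due to Tamekue and Ching \cite[Theorem~2.4]{TC}. With $\mu_0=\alpha/\|\omega\|_1$, they obtain $I$ by a contraction argument if $\mu<\mu_0/2$, or if $\mu\ge\mu_0$ and $T$ is below a threshold $T_*\le 2/(\mu\|\omega\|_1)$. In $L^2$, the norm $\|\omega\|_1$ may be replaced by $\|\widehat\omega\|_\infty$. They also observe that, for linear $f$, it is enough that the spectrum of the drift avoids $(2\pi i/T)\Z$, and they seek a nonlinear counterpart of this fact. For $p\ge2$ and smoother data, they derive an implicit equation for the input, and explicit inputs with endpoint error $O(T^2)$ as $T\to0$. The solvability of the implicit equation is left open \cite[Theorem~2.16 and Remark~2.17]{TC}. Finite networks are treated by similar expansions in \cite{TCC}. More recently, Bombach and Ragni \cite{BR} studied stabilization by time-dependent inputs supported on thick sets.

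In this article, we prove a nonlinear counterpart that is exact and global. Let $\Sigma$ be the $L^2$ spectrum of $u\mapsto-\alpha u+\mu\,\omega*u$. For $\omega\in L^1(\R^d)$ and $f$ non-decreasing and $1$-Lipschitz with $f(0)=0$, we show that the single condition $2\pi i/T\notin\conv\Sigma$ implies exact controllability by constant inputs in every $L^p(\R^d)$. The condition holds throughout the range of \cite[Theorem~2.4]{TC}. If $\omega$ is even, as are the usual Mexican hat and wizard hat kernels, then $\Sigma$ is real and \emph{no restriction on $\mu$ or $T$ remains}. We also show that the resonances of the linear problem obstruct the nonlinear one for $1<p<\infty$, so that some condition is needed for general kernels.

The proof starts by subtracting an explicit path from $a_0$ to $a_1$. This turns the trajectory into a closed loop, and the unknown input then appears only in the zeroth Fourier mode in time of the equation. Bounding the other modes is a quantitative version of excluding $T$-periodic orbits. Classical results of that kind are the Lyapunov function for symmetric networks \cite{CG,Ho}, Yorke's lower bound on periods \cite{Yo}, and Garber's frequency criterion \cite{Ga}. We use the multipliers of Popov \cite{Po} and of O'Shea, Zames and Falb \cite{OS,ZF}; see \cite{HDC} for their recent use under periodic forcing. A suitable combination of them corresponds to a line separating $2\pi i/T$ from $\Sigma$. To pass from $L^2$ to $L^p$, we adapt the commutator technique of Sj\"ostrand \cite{Sj}, see also \cite{SS}. Existence then follows by a Leray--Schauder argument, a tool applied to stationary neural fields in \cite{VF}.

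Section~\ref{s:main} states the main results. Section~\ref{s:practice} makes the spectral condition explicit and compares it with \cite{TC}. Section~\ref{s:comments} discusses what remains open. The main proofs are in Appendix~\ref{s:proofs}, and the estimates on which they rest are in Appendix~\ref{s:aux}.

\begin{notation}
Throughout, $p\in[1,\infty]$ and $1/p+1/q=1$. Elements of $L^p(\R^d)$ are real-valued. We write $\|\cdot\|_p$ for the norm of this space, and also for that of $L^p(\R^d;\cH)$ when $\cH$ is a separable Hilbert space. The Fourier transform is $\widehat u(\xi)=\int u(x)e^{-2\pi i\langle x,\xi\rangle}dx$, and $\conv$ denotes the convex hull in $\C$. We set
\[
k:=\mu\omega,\qquad Ku:=k*u,\qquad N(u):=-\alpha u+Kf(u).
\]
\end{notation}

\begin{assumption}\label{ass}
In the whole article, $\omega\in L^1(\R^d)$ is not zero, and $f:\R\to\R$ is non-decreasing and $1$-Lipschitz with $f(0)=0$. Any other Lipschitz constant can be absorbed into $\mu$. We do not assume that $f$ is bounded or differentiable. As in \cite{TC}, we let $\mu_0:=\alpha/\|\omega\|_1$ and $\mu_1:=\alpha/\|\widehat\omega\|_\infty$, so that $\mu_0\le\mu_1$. The spectrum of $-\alpha\Id+K$ in $L^2$ is
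\[
\Sigma:=\{-\alpha+\mu\widehat\omega(\xi)\mid\xi\in\R^d\}\cup\{-\alpha\}.
\]
This set is compact and invariant under complex conjugation.
\end{assumption}

\section{Main Results}\label{s:main}

The map $N$ is globally Lipschitz on $L^p(\R^d)$. Hence, for $a_0,I\in L^p(\R^d)$, equation \eqref{NF} has a unique solution $a_I\in C^1([0,\infty);L^p(\R^d))$.

\begin{definition}
Equation \eqref{NF} is \emph{controllable by constant inputs in $L^p(\R^d)$ in time $T$} if, for all $a_0,a_1\in L^p(\R^d)$, there is $I\in L^p(\R^d)$ such that $a_I(T)=a_1$.
\end{definition}

\subsection{Exact controllability under a convex spectral condition}

The following theorem is the main result of the article. It is proved in Section~\ref{ss:proofmain}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass}, let $T>0$ satisfy
\begin{equation}\label{SC}
\frac{2\pi i}{T}\notin\conv\Sigma.
\end{equation}
Then, for every $p\in[1,\infty]$, equation \eqref{NF} is controllable by constant inputs in $L^p(\R^d)$ in time $T$. Moreover, every $I\in L^p(\R^d)$ that steers $a_0$ to $a_1$ in time $T$ satisfies
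\begin{equation}\label{cost}
\|I+N(a_0)\|_p+\max_{0\le t\le T}\|a_I(t)-a_0\|_p\le C\|a_1-a_0\|_p,
\end{equation}
where $C$ depends only on $d$, $\alpha$, $\mu\omega$ and $T$. If $\omega$ is even, then \eqref{SC} holds for all $\mu>0$ and all $T>0$.
\end{theorem}

The input $-N(a_0)$ holds the field at $a_0$. Thus \eqref{cost} says that the additional input is at most proportional to the displacement, uniformly in $p$, $f$ and $a_0$.

The intersection of $\conv\Sigma$ with the imaginary axis is empty or a segment centred at $0$. Therefore \eqref{SC} is equivalent to $T<T_\sharp$, where
\begin{equation}\label{Tsharp}
T_\sharp:=\frac{2\pi}{\nu_\sharp}\in(0,\infty],\qquad
\nu_\sharp:=\max\big(\{0\}\cup\{\nu\in\R\mid i\nu\in\conv\Sigma\}\big).
\end{equation}

\begin{remark}
Let $T>0$ be arbitrary and let $0<\tau\le T$ with $\tau<T_\sharp$. Apply Theorem~\ref{thm:main} in time $\tau$, starting from the state that the free dynamics reaches at time $T-\tau$. This gives a step input, zero on $[0,T-\tau]$ and constant on $(T-\tau,T]$, that reaches $a_1$ exactly. The existence of such an input is the question raised in \cite[Remark~2.17]{TC}. The answer is thus positive for $\tau<T_\sharp$, and for every $\tau$ when $\omega$ is even.
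\end{remark}

\subsection{Resonances and optimality of the condition}

For linear systems, an eigenvalue $2\pi i\ell/T$ with $\ell\ne0$ prevents controllability by constant inputs; see the example in \cite[Remark~III.1]{TCC}. The next result, proved in Section~\ref{ss:proofres}, shows that for $1<p<\infty$ the nonlinearity cannot remove this obstruction, even with large inputs.

\begin{theorem}\label{thm:res}
Under Assumptions~\ref{ass}, let $1<p<\infty$ and let $f$ be differentiable at $0$. Suppose that
\begin{equation}\label{res}
-\alpha+\mu f'(0)\widehat\omega(\xi_0)=\frac{2\pi i\ell}{T}\qquad\text{for some }\xi_0\in\R^d,\ \ell\in\Z\setminus\{0\}.
\end{equation}
Then, for every $a_0\in L^p(\R^d)$, the reachable set $\{a_I(T)\mid I\in L^p(\R^d)\}$ is meagre in $L^p(\R^d)$. If $f$ is linear, this also holds for $p=1$ and $p=\infty$.
\end{theorem}

The two theorems identify the convex constraints on the spectrum that guarantee controllability.

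\begin{corollary}\label{cor:iff}
Fix $\alpha,\mu,T>0$, $1<p<\infty$, and $f$ as in Assumptions~\ref{ass} with $f'(0)=1$, for instance $f=\tanh$. Let $W\subset\C$ be convex and invariant under conjugation, with $-\alpha\in W$. The following are equivalent.
\begin{enumerate}
\item For every kernel with $\Sigma\subset W$, \eqref{NF} is controllable by constant inputs in $L^p(\R^d)$ in time $T$.
\item $2\pi i/T\notin W$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the second statement implies the first. Suppose now that $2\pi i/T\in W$. Fix $\xi_0\neq0$ and a smooth even function $\psi$, compactly supported in $\{|\xi|<|\xi_0|\}$, with $0\le\psi\le1=\psi(0)$. The formula
\begin{equation}\label{badkernel}
\mu\widehat\omega(\xi)=\Big(\alpha+\frac{2\pi i}T\Big)\psi(\xi-\xi_0)+\Big(\alpha-\frac{2\pi i}T\Big)\psi(\xi+\xi_0)
\end{equation}
defines a real Schwartz kernel. Its set $\Sigma$ consists of the two segments from $-\alpha$ to $\pm2\pi i/T$, so $\Sigma\subset W$. Since \eqref{res} holds with $\ell=1$, Theorem~\ref{thm:res} and Baire's theorem show that the first statement fails.
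\end{proof}

The case $p=\infty$ is different when $f$ saturates. The following is proved together with Theorem~\ref{thm:main}.

\begin{proposition}\label{pro:bounded}
Under Assumptions~\ref{ass}, suppose that $f$ is bounded. Then \eqref{NF} is controllable by constant inputs in $L^\infty(\R^d)$ in every time $T>0$.
\end{proposition}

\subsection{An iterative synthesis}

Theorem~\ref{thm:main} does not provide uniqueness or an algorithm. In a smaller range, both are obtained by iterating on the trajectory rather than on the input. The proof is in Section~\ref{ss:proofiter}.

\begin{proposition}\label{pro:iter}
Under Assumptions~\ref{ass}, let $p\in[1,\infty]$ and $a_0,a_1\in L^p(\R^d)$, and suppose that
\begin{equation}\label{contraction}
\vartheta:=\frac{2\mu}{\mu_0}\tanh\frac{\alpha T}{4}<1.
\end{equation}
Then exactly one $I\in L^p(\R^d)$ satisfies $a_I(T)=a_1$. For any $a^{(0)}\in C([0,T];L^p(\R^d))$, the iteration
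\begin{gather*}
I_n=\frac{\alpha}{1-e^{-\alpha T}}\Big(a_1-e^{-\alpha T}a_0-\int_0^Te^{-\alpha(T-t)}Kf(a^{(n)}(t))\,dt\Big),\\
\dot a^{(n+1)}=-\alpha a^{(n+1)}+Kf(a^{(n)})+I_n,\qquad a^{(n+1)}(0)=a_0,
\end{gather*}
satisfies $\|I_n-I\|_p=O(\vartheta^n)$. If $p=2$, one may replace $\mu_0$ by $\mu_1$.
\end{proposition}

\section{The spectral condition in practice}\label{s:practice}

To check \eqref{SC}, it suffices to enclose $\Sigma$ in a convex set that misses $2\pi i/T$. A horizontal strip, the open left half-plane and a disc centred at $-\alpha$ give, in this order, the following criteria.

\begin{corollary}\label{cor:criteria}
Under Assumptions~\ref{ass}, the conclusions of Theorem~\ref{thm:main} hold in each of these cases:
\begin{enumerate}
\item $T\mu\|\im\widehat\omega\|_\infty<2\pi$;
\item $\mu\sup_\xi\re\widehat\omega(\xi)<\alpha$, with $T>0$ arbitrary;
\item $\mu^2\|\widehat\omega\|_\infty^2<\alpha^2+4\pi^2/T^2$, which holds for every $T>0$ if $\mu\le\mu_1$.
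\end{enumerate}
\end{corollary}

The first criterion involves only the odd part of $\omega$, and the second only its even part. The kernel \eqref{badkernel} turns all three strict inequalities into equalities, so none of them can be made non-strict.

\begin{remark}[Comparison with \cite{TC}]
For $r:=\mu/\mu_0\ge1$, the threshold $T_*$ of \cite[Theorem~2.4]{TC} solves $L(T_*)=1$, where the function $L$ given there can be written as
\[
L(T)=\frac{r}{e^{\alpha T}-1}\int_0^{\alpha T}e^t\int_0^te^{(r-1)s}\,ds\,dt
\ \ge\ r\,\frac{\int_0^{\alpha T}te^t\,dt}{\int_0^{\alpha T}e^t\,dt}\ \ge\ \frac{r\alpha T}{2}.
\]
Hence $T_*\le2/(\mu\|\omega\|_1)$, and Corollary~\ref{cor:criteria} gives $T_\sharp\ge\pi T_*$ for every kernel. Moreover, $\vartheta<\min(2r,r\alpha T/2)$ for all $r>0$. Thus \eqref{contraction} holds when $\mu\le\mu_0/2$, and when $\mu\ge\mu_0$ and $T\le T_*$. The same comparisons hold with $\mu_1$ in place of $\mu_0$ when $p=2$. Finally, all kernels in the simulations of \cite[Section~6]{TC} are even. The targets approximated there can therefore be reached exactly, in any time.
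\end{remark}

\begin{example}\label{ex}
Let $d=1$, $\omega(x)=e^{-x}\one_{\{x>0\}}$ and $f=\tanh$. Then $\widehat\omega(\xi)=(1+2\pi i\xi)^{-1}$, and $\Sigma$ is the circle with diameter $[-\alpha,\mu-\alpha]$. If $\mu\le\alpha$, then $T_\sharp=\infty$. If $\mu>\alpha$, then
\[
T_\sharp=\frac{2\pi}{\sqrt{\alpha(\mu-\alpha)}},
\]
and \eqref{res} holds at $T=T_\sharp$. For $1<p<\infty$, this is therefore exactly the first time at which controllability by constant inputs fails. By comparison, $T_*\le2/\mu$.
\end{example}

\section{Comments and perspectives}\label{s:comments}

For even kernels and transfer functions as in Assumptions~\ref{ass}, Theorem~\ref{thm:main} settles controllability by constant inputs in all $L^p$ spaces. In particular, the pattern-forming instabilities that appear as $\mu$ grows do not affect it.

Two questions remain open. First, \eqref{SC} is optimal in the sense of Corollary~\ref{cor:iff}, but it is not necessary for each individual pair $(\omega,f)$. For $p<\infty$ and nonlinear $f$, we do not characterize the times $T\ge T_\sharp$ at which controllability holds. Second, outside the range of Proposition~\ref{pro:iter}, we do not know when the steering input is unique. Estimate \eqref{cost} does confine all steering inputs to a ball around $-N(a_0)$, which may be useful for computing them by continuation.

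\appendix

\section{Proofs of the main results}\label{s:proofs}

\subsection{Reduction to a fixed-point equation}\label{ss:reduction}

Let $H:=L^2((0,T),dt/T)$, with norm $|\cdot|_H$, and set
\[
\gamma:=\frac{\alpha}{1-e^{-\alpha T}},\qquad
\rho(t):=\frac{1-e^{-\alpha t}}{1-e^{-\alpha T}},\qquad
m(y):=\gamma\int_0^Te^{-\alpha(T-s)}y(s)\,ds.
\]
Note that $0\le\rho\le1$ and that $m$ is an average with respect to a probability measure. For $y\in H$, define
\begin{equation}\label{G}
(\cG y)(t):=\int_0^te^{-\alpha(t-s)}y(s)\,ds-\rho(t)\int_0^Te^{-\alpha(T-s)}y(s)\,ds.
\end{equation}
Since $\dot\rho+\alpha\rho=\gamma$, the function $w=\cG y\in H^1(0,T)$ satisfies
\begin{equation}\label{Gode}
\dot w+\alpha w=y-m(y),\qquad w(0)=w(T)=0.
\end{equation}
The operator $\cG$ vanishes on constants. Its integral kernel is bounded, so $\cG$ is compact on $H$ and $\sup_t|\cG y(t)|\le C|y|_H$.

Let $Y_p:=L^p(\R^d;H)$, whose elements we view as measurable functions of $(x,t)$. On $Y_p$, the operator $K$ acts in $x$ and $\cG$ acts in $t$, and both are bounded. Call $g:\R^d\times\R\to\R$ \emph{admissible} if it is measurable in the first variable, non-decreasing and $1$-Lipschitz in the second, and $g(x,0)=0$. We write $g(u)$ for the function $(x,t)\mapsto g(x,u(x,t))$. The map $u\mapsto g(u)$ is $1$-Lipschitz on $Y_p$. For $b\in L^p(\R^d)$, we consider the equation
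\begin{equation}\label{FP}
w=\cG Kg(w+\rho b),\qquad w\in Y_p.
\end{equation}

\begin{lemma}\label{lem:reduction}
Let $a_0,a_1\in L^p(\R^d)$, $b:=a_1-a_0$ and $g(x,s):=f(a_0(x)+s)-f(a_0(x))$. If $a_I(T)=a_1$, then $w=a_I-a_0-\rho b$ solves \eqref{FP}, and
\begin{equation}\label{input}
I+N(a_0)=\gamma b-m\big(Kg(w+\rho b)\big).
\end{equation}
Conversely, if $w$ solves \eqref{FP}, then \eqref{input} defines $I\in L^p(\R^d)$ with $a_I=a_0+\rho b+w$ and $a_I(T)=a_1$.
\end{lemma}

\begin{proof}
Put $J:=I+N(a_0)$. The function $u=a_I-a_0$ solves $\dot u+\alpha u=Kg(u)+J$ with $u(0)=0$. By Duhamel's formula and \eqref{G}, it is the unique solution in $C([0,T];L^p(\R^d))$ of
\begin{equation}\label{duhamel}
u=\cG Kg(u)+\gamma^{-1}\rho\,\big(m(Kg(u))+J\big).
\end{equation}
It belongs to $Y_p$, because $|u(x,t)|\le\int_0^T|\dot u(x,s)|\,ds$ and the right-hand side is in $L^p(\R^d)$. Evaluating \eqref{duhamel} at $T$, we see that $u(T)=b$ means $m(Kg(u))+J=\gamma b$. This proves the first assertion.

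Conversely, let $w$ solve \eqref{FP}, and set $u:=w+\rho b$ and $y:=Kg(u)\in Y_p$. Then $m(y)\in L^p(\R^d)$. By \eqref{Gode}, $|w(x,t)-w(x,t')|\le C|t-t'|^{1/2}|y(x,\cdot)|_H$, so $u\in C([0,T];L^p(\R^d))$. With $J=\gamma b-m(y)$, the function $u$ satisfies \eqref{duhamel} and $u(T)=b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{pro:bounded}}\label{ss:proofmain}

We begin with the a priori estimate.

\begin{proposition}\label{pro:apriori}
Assume \eqref{SC}. There is $C=C(d,\alpha,k,T)$ such that, for all $p\in[1,\infty]$, all admissible $g$ and all $b\in L^p(\R^d)$, every solution of \eqref{FP} satisfies
\[
\Big\|\sup_{0\le t\le T}|w(\cdot,t)|\Big\|_p\le C\|b\|_p.
\]
\end{proposition}

\begin{proof}
Let $\cH$, $P$ and $\Lambda$ be as in Section~\ref{ss:mult}, with $c$ given by Lemma~\ref{lem:sep}. Set
\[
y:=Kg(w+\rho b),\qquad z:=Pg(w)\in L^p(\R^d;\cH),\qquad h:=y-Kg(w).
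\]
Then $\|h\|_p\le\|k\|_1\|b\|_p$. Since $P$ acts only in $t$, we have $Py=Kz+Ph$. For almost every $x$, we have $w(x,\cdot)=\cG y(x,\cdot)$, and Lemma~\ref{lem:mult} applied to $g(x,\cdot)$ gives
\[
|z(x)|^2\le\big\langle\Lambda Kz(x)+\Lambda Ph(x),z(x)\big\rangle.
\]
Lemmas~\ref{lem:sep} and~\ref{lem:Lp} yield $\|z\|_p\le C\|b\|_p$, and hence $\|Py\|_p\le C\|b\|_p$. Since $\cG$ vanishes on constants, \eqref{Pbounds} gives $\sup_t|w(x,t)|\le C|Py(x)|$, which concludes the proof.
\end{proof}

Let $\one_n$ be the indicator function of the ball $\{|x|\le n\}$.

\begin{lemma}\label{lem:compact}
For every $n$ and every $p\in[1,\infty]$, the operator $\one_n\cG K$ is compact on $Y_p$.
\end{lemma}

\begin{proof}
Norm limits of compact operators are compact. By Young's inequality, we may therefore assume that $k$ is supported in a ball $\{|x|\le r\}$. Then $\one_nK=\one_nK\one_{n+r}$. Approximate $k$ by polynomials $\Pi$ in $L^1(\{|x|\le2n+r\})$. By Young's inequality again, $\one_nK\one_{n+r}$ is a norm limit of the integral operators with kernels $\one_n(x)\Pi(x-x')\one_{n+r}(x')$. Each of these kernels is a finite sum of products $\phi(x)\psi(x')$ of bounded, compactly supported functions. Finally, the operator $v\mapsto\phi\,\cG\int\psi(x')v(x',\cdot)\,dx'$ is compact on $Y_p$, because it factors through the compact operator $\cG$ on $H$.
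\end{proof}

We use Schaefer's theorem \cite[Section~9.2.2]{Ev} in the following form. Let $\Phi$ be a continuous map of a real Banach space into itself that sends bounded sets to relatively compact sets. If the solutions of $w=\sigma\Phi(w)$, $0\le\sigma\le1$, form a bounded set, then $\Phi$ has a fixed point.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b$ and $g$ be as in Lemma~\ref{lem:reduction}, and put $g_n:=\one_ng$. The function $\sigma g_n$ is admissible for every $\sigma\in[0,1]$.

\emph{Step 1: truncated problems.} By Lemma~\ref{lem:compact}, the map $\Phi_n(w):=\one_n\cG Kg_n(w+\rho b)$ is continuous on $Y_p$ and sends bounded sets to relatively compact sets. Suppose that $\widetilde w=\sigma\Phi_n(\widetilde w)$, and set $w:=\sigma\cG Kg_n(\widetilde w+\rho b)$. Then $\widetilde w=\one_nw$, so $g_n(\widetilde w+\rho b)=g_n(w+\rho b)$. Hence $w$ solves \eqref{FP} with $\sigma g_n$ in place of $g$, and Proposition~\ref{pro:apriori} gives $\|\widetilde w\|_p\le\|w\|_p\le C\|b\|_p$. By Schaefer's theorem, $\Phi_n$ has a fixed point. The same construction with $\sigma=1$ then gives $w_n\in Y_p$ such that
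\[
w_n=\cG Kv_n,\qquad v_n:=g_n(w_n+\rho b),\qquad \|w_n\|_p\le C\|b\|_p.
\]

\emph{Step 2: passage to the limit.} The sequence $(v_n)$ is bounded in $Y_p$. By Lemma~\ref{lem:compact} and a diagonal argument, there are a subsequence and a function $w$ such that $\one_jw_n\to\one_jw$ in $Y_p$ for every $j$. The uniform bound on $w_n$ gives $w\in Y_p$. With $v:=g(w+\rho b)$, we have $\one_j(v_n-v)\to0$ in $Y_p$ for every $j$. For all integers $j,r\ge1$,
\[
\|\one_jK(v_n-v)\|_p\le\|k\|_1\|\one_{j+r}(v_n-v)\|_p+\|(1-\one_r)k\|_1\|v_n-v\|_p.
\]
Letting $n\to\infty$ and then $r\to\infty$, we find $\one_jKv_n\to\one_jKv$. Thus $w=\cG Kv$, that is, $w$ solves \eqref{FP}. Lemma~\ref{lem:reduction} provides an input with $a_I(T)=a_1$.

\emph{Step 3: the estimate.} Let $I$ be any input with $a_I(T)=a_1$. Lemma~\ref{lem:reduction} and Proposition~\ref{pro:apriori} give $\max_t\|a_I(t)-a_0\|_p\le(C+1)\|b\|_p$. By \eqref{input},
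\[
\|I+N(a_0)\|_p\le\gamma\|b\|_p+\|k\|_1\max_{0\le t\le T}\|a_I(t)-a_0\|_p,
\]
and \eqref{cost} follows. Finally, if $\omega$ is even, then $\conv\Sigma\subset\R$, so \eqref{SC} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:bounded}]
Steps 1 and 2 used \eqref{SC} only to bound the solutions of \eqref{FP} with nonlinearity $\sigma g_n$, uniformly in $n$ and $\sigma$. If $p=\infty$ and $f$ is bounded, such a bound follows directly from $|\sigma g_n|\le2\|f\|_\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:res}}\label{ss:proofres}

\begin{proof}
Let $\kappa:=f'(0)\in[0,1]$ and $\nu:=2\pi\ell/T$. Fix a real $\psi\in C_c^\infty(\R^d)$ with $\|\psi\|_q=1$, and define, for $R\ge1$,
\[
\varphi_R(x):=R^{-d/q}\psi(x/R)e^{-2\pi i\langle x,\xi_0\rangle},\qquad\Gamma_R(u):=\int_{\R^d}u\,\varphi_R\,dx.
\]
Then $\|\varphi_R\|_q=1$. We claim that
\begin{equation}\label{approxeigen}
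\Gamma_R(N(u))-i\nu\,\Gamma_R(u)\to0\quad\text{as }R\to\infty,\text{ uniformly on bounded subsets of }L^p(\R^d).
\end{equation}
First, Fubini's theorem and H\"older's inequality give
\[
|\Gamma_R(Ku)-\widehat k(\xi_0)\Gamma_R(u)|\le\|u\|_p\int_{\R^d}|k(\eta)|\,\|\psi(\cdot+\eta/R)-\psi\|_q\,d\eta,
\]
and the integral tends to $0$ by dominated convergence. We apply this to $f(u)$. Since $-\alpha+\kappa\widehat k(\xi_0)=i\nu$, it remains to show that $\Gamma_R(f(u)-\kappa u)\to0$ uniformly on bounded sets. This is trivial if $f$ is linear. Otherwise $1<p<\infty$. Given $\varepsilon>0$, choose $\delta>0$ such that $|f(s)-\kappa s|\le\varepsilon|s|$ for $|s|\le\delta$. For $|s|>\delta$, we have $|f(s)-\kappa s|\le|s|\le\delta^{1-p}|s|^p$. Hence
\[
|\Gamma_R(f(u)-\kappa u)|\le\varepsilon\|u\|_p+\delta^{1-p}\|u\|_p^p\,R^{-d/q}\|\psi\|_\infty.
\]
As $q<\infty$, this proves \eqref{approxeigen}.

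Let $\cR_n:=\{a_I(T)\mid\|I\|_p\le n\}$. By Gronwall's lemma, the corresponding trajectories stay in a bounded set during $[0,T]$. Therefore
\[
\frac{d}{dt}\Big(e^{-i\nu t}\Gamma_R(a_I(t))\Big)=e^{-i\nu t}\Gamma_R(I)+o(1)\qquad\text{as }R\to\infty,
\]
uniformly for $t\in[0,T]$ and $\|I\|_p\le n$. We have $e^{-i\nu T}=1$ and $\int_0^Te^{-i\nu t}dt=0$. Integration thus gives $\sup_{a\in\cR_n}|\Gamma_R(a-a_0)|\to0$, so the diameter of $\Gamma_R(\overline{\cR_n})$ tends to $0$. On the other hand, $\re\varphi_R$ or $\im\varphi_R$ has $L^q$ norm at least $1/2$. The image under $\Gamma_R$ of a ball of radius $r$ therefore has diameter at least $r$. It follows that $\overline{\cR_n}$ contains no ball, and $\bigcup_n\cR_n$ is meagre.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:iter}}\label{ss:proofiter}

\begin{proof}
By Duhamel's formula, the iteration reads $a^{(n+1)}=\Psi(a^{(n)})$, where
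\[
\Psi(a):=a_0+\rho\,(a_1-a_0)+\cG Kf(a),\qquad a\in C([0,T];L^p(\R^d)).
\]
The fixed points of $\Psi$ are exactly the trajectories with constant input that join $a_0$ to $a_1$. This follows from \eqref{duhamel}, since $\cG$ vanishes on constants.

The kernel $G(t,s)$ of \eqref{G} is nonnegative for $s<t$ and equals $-\rho(t)e^{-\alpha(T-s)}$ for $s>t$. Its integral in $s$ is zero. Hence
\[
\int_0^T|G(t,s)|\,ds=\frac{2(1-e^{-\alpha t})(1-e^{-\alpha(T-t)})}{\alpha(1-e^{-\alpha T})}\le\frac2\alpha\tanh\frac{\alpha T}4,
\]
with equality at $t=T/2$. The norm of $K$ is at most $\alpha\mu/\mu_0$ on $L^p(\R^d)$, and at most $\alpha\mu/\mu_1$ on $L^2(\R^d)$. So $\Psi$ is a contraction with constant $\vartheta$. Its unique fixed point $a$ determines $I=\dot a-N(a)$, and $I_n-I=m\big(Kf(a)-Kf(a^{(n)})\big)$ has norm $O(\vartheta^n)$.
\end{proof}

\section{Multiplier and localization estimates}\label{s:aux}

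\subsection{A multiplier adapted to the convex hull}\label{ss:mult}

For $\ell\in\Z$ and $y\in H$, set
\[
\nu_\ell:=\frac{2\pi\ell}T,\qquad\lambda_\ell:=\frac{\nu_\ell^2}{\alpha^2+\nu_\ell^2},\qquad y_\ell:=\frac1T\int_0^Ty(t)e^{-i\nu_\ell t}\,dt.
\]
Let $\cH$ be the space of square-summable complex sequences $(z_\ell)_{\ell\ge1}$. We regard it as a real Hilbert space, with $\langle z,z'\rangle=\re\sum_{\ell\ge1}z_\ell\overline{z'_\ell}$ and norm $|\cdot|$. Define $P:H\to\cH$ by $Py:=(\sqrt{\lambda_\ell}\,y_\ell)_{\ell\ge1}$. Since $y$ is real and $\lambda_1\le\lambda_\ell\le1$ for $\ell\ge1$, Parseval's identity gives
\begin{equation}\label{Pbounds}
|Py|\le|y|_H,\qquad|y-y_0|_H\le\sqrt{2/\lambda_1}\,|Py|.
\end{equation}
For a parameter $c\in\R$, define a bounded operator $\Lambda$ on $\cH$ by
\[
(\Lambda z)_\ell:=\Lambda_\ell z_\ell,\qquad\Lambda_\ell:=c+\frac{1-c\alpha}{i\nu_\ell}.
\]
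The next lemma combines the periodic forms of the Zames--Falb inequality \cite{ZF} and of Popov's identity \cite{Po}. We include the short proofs of both.

\begin{lemma}\label{lem:mult}
Let $g:\R\to\R$ be non-decreasing and $1$-Lipschitz, let $y\in H$, and set $v:=g(\cG y)$. Then, for every $c\in\R$,
\[
|Pv|^2\le\langle\Lambda Py,Pv\rangle.
\]
\end{lemma}

\begin{proof}
By \eqref{Gode}, $w:=\cG y$ extends to a $T$-periodic function that is locally $H^1$, and $w_\ell=y_\ell/(\alpha+i\nu_\ell)$ for $\ell\ge1$. Put $u:=w-v$ and $\Theta(r):=\int_0^rg(s)(1-g'(s))\,ds$. For all $r,r'\in\R$,
\[
\Theta(r')-\Theta(r)-g(r)\big[(r'-g(r'))-(r-g(r))\big]=\int_r^{r'}(g(s)-g(r))(1-g'(s))\,ds\ge0.
\]
Take $r=w(t)$ and $r'=w(t+\tau)$, and integrate in $t$ over a period. The terms in $\Theta$ cancel, so $\int_0^Tv(t)\,(u(t)-u(t+\tau))\,dt\ge0$. In Fourier coefficients, this reads
\[
\re\sum_{\ell\ge1}(1-e^{i\nu_\ell\tau})(w_\ell-v_\ell)\overline{v_\ell}\ge0\qquad\text{for all }\tau\in\R.
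\]
Integrating against $\alpha e^{-\alpha\tau}d\tau$ on $(0,\infty)$ replaces the first factor by $-i\nu_\ell/(\alpha-i\nu_\ell)$. We have
\[
\re\frac{-i\nu_\ell}{\alpha-i\nu_\ell}=\lambda_\ell,\qquad\frac{-i\nu_\ell}{\alpha-i\nu_\ell}\,w_\ell=\frac{\lambda_\ell}{i\nu_\ell}\,y_\ell,
\]
and therefore
\begin{equation}\label{ZF}
\sum_{\ell\ge1}\lambda_\ell|v_\ell|^2\le\re\sum_{\ell\ge1}\frac{\lambda_\ell}{i\nu_\ell}\,y_\ell\overline{v_\ell}.
\end{equation}
Next, $\int_0^T\dot w\,g(w)\,dt=0$ by periodicity. Since $i\nu_\ell w_\ell=\lambda_\ell\big(1-\frac{\alpha}{i\nu_\ell}\big)y_\ell$, this means
\begin{equation}\label{Popov}
0=\re\sum_{\ell\ge1}\lambda_\ell\Big(1-\frac{\alpha}{i\nu_\ell}\Big)y_\ell\overline{v_\ell}.
\end{equation}
Adding $c$ times \eqref{Popov} to \eqref{ZF} proves the lemma.
\end{proof}

The spectral condition enters only through the choice of $c$.

\begin{lemma}\label{lem:sep}
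If \eqref{SC} holds, there are $c\in\R$ and $\theta\in[0,1)$ such that
\begin{equation}\label{L2}
\int_{\R^d}\langle\Lambda K\phi,\phi\rangle\,dx\le\theta\|\phi\|_2^2\qquad\text{for all }\phi\in L^2(\R^d;\cH).
\end{equation}
\end{lemma}

\begin{proof}
The set $S:=\alpha+\conv\Sigma$ is compact, convex and invariant under conjugation. It contains $0$ and all values of $\widehat k$, but not $\alpha+i\nu_1$. By strict separation, there are $c,\beta\in\R$ such that
\[
\theta:=\max_{\zeta\in S}(c\re\zeta+\beta\im\zeta)<c\alpha+\beta\nu_1.
\]
Replacing $\beta$ by $|\beta|$ leaves $\theta$ unchanged and does not decrease the right-hand side, so we may assume $\beta\ge0$. Since $\theta\ge0$, we may rescale so that $c\alpha+\beta\nu_1=1$. Then $\Lambda_\ell=c-i\beta/\ell$, and for $\zeta\in S$ and $\ell\ge1$,
\[
\re(\Lambda_\ell\zeta)=c\re\zeta+\frac\beta\ell\im\zeta\le c\re\zeta+\beta|\im\zeta|\le\theta.
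\]
By Plancherel's theorem, the left-hand side of \eqref{L2} equals $\sum_{\ell\ge1}\int\re(\Lambda_\ell\widehat k(\xi))\,|\widehat{\phi_\ell}(\xi)|^2d\xi$, and \eqref{L2} follows.
\end{proof}

\subsection{From \texorpdfstring{$L^2$ to $L^p$}{L2 to Lp}}

The last lemma turns the $L^2$ inequality \eqref{L2} into an estimate in every $L^p$. Its first step is a commutator argument in the manner of \cite{Sj,SS}.

\begin{lemma}\label{lem:Lp}
Assume \eqref{L2} with $\theta<1$, and set $B:=\Lambda K$. There is $C=C(d,k,\|\Lambda\|,\theta)$ with the following property. If $p\in[1,\infty]$ and $z,F\in L^p(\R^d;\cH)$ satisfy
\begin{equation}\label{pointwise}
|z|^2\le\langle Bz+F,z\rangle\qquad\text{almost everywhere,}
\end{equation}
then $\|z\|_p\le C\|F\|_p$.
\end{lemma}

\begin{proof}
Write $k=k_1+k_2$, where $k_1$ is bounded with compact support and $\|\Lambda\|\|k_2\|_1\le1/2$. Let $B=B_1+B_2$ be the corresponding splitting. Fix $R$ so large that the cube $Q:=[-R,R]^d$ contains the support of $k_1$ and
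\begin{equation}\label{choiceR}
2^{d+1}\|\Lambda\|\int_{\R^d}|k(\eta)|\min(1,|\eta|/R)\,d\eta\le\frac{1-\theta}2.
\end{equation}
For a measurable $\phi:\R^d\to\cH$, define
\[
E\phi(x):=\|\phi\|_{L^2(x+Q)},\qquad E'\phi(x):=\|\phi\|_{L^2(x+2Q)},\qquad[\phi]:=\|E\phi\|_p\in[0,\infty].
\]
The cube $2Q$ is a union of $2^d$ translates of $Q$, so $\|E'\phi\|_p\le2^d[\phi]$. Minkowski's integral inequality gives
\begin{equation}\label{B2}
\|B_2\phi\|_p\le\tfrac12\|\phi\|_p,\qquad[B_2\phi]\le\tfrac12[\phi].
\end{equation}
Moreover, $|B_1\phi(x)|\le C\int_{x+Q}|\phi|$. This implies $|B_1\phi|\le CE\phi$ and $E(B_1\phi)(x)\le C\int_{x+2Q}|\phi|$. Hence
\begin{equation}\label{B1}
\|B_1\phi\|_p\le C[\phi],\qquad[B_1\phi]\le C\|\phi\|_p,\qquad\|B_1\phi\|_p\le C\|\phi\|_p,
\end{equation}
with constants independent of $p$.

\emph{Step 1: if in addition $[z]$ and $[F]$ are finite, then $[z]\le C[F]$.}
Let $\chi:\R^d\to[0,1]$ be $(1/R)$-Lipschitz, equal to $1$ on $Q$ and to $0$ outside $2Q$. Put $\chi_x:=\chi(\cdot-x)$. Multiply \eqref{pointwise} by $\chi_x^2$, integrate, and apply \eqref{L2} to $\chi_xz\in L^2(\R^d;\cH)$. By the Cauchy--Schwarz inequality,
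\[
(1-\theta)\|\chi_xz\|_2\le\|\chi_xBz-B(\chi_xz)\|_2+\|\chi_xF\|_2.
\]
At a point $x'$, the commutator equals $\Lambda\int k(\eta)\big(\chi_x(x')-\chi_x(x'-\eta)\big)z(x'-\eta)\,d\eta$. Its $L^2$ norm is thus at most $\|\Lambda\|\int|k(\eta)|\,\|(\chi_{x-\eta}-\chi_x)z\|_2\,d\eta$. It follows that
\[
(1-\theta)Ez(x)\le\|\Lambda\|\int_{\R^d}|k(\eta)|\min(1,|\eta|/R)\big(E'z(x-\eta)+E'z(x)\big)\,d\eta+E'F(x).
\]
Taking the $L^p$ norm in $x$ and using \eqref{choiceR}, we get $(1-\theta)[z]\le\frac{1-\theta}2[z]+2^d[F]$, as required.

\emph{Step 2: the general case.} Define an operator $M(x)$ on $\cH$ by $M(x):=0$ if $z(x)=0$, and otherwise by
\[
M(x)\zeta:=\frac{\langle\zeta,z(x)\rangle}{\langle Bz(x)+F(x),z(x)\rangle}\,z(x).
\]
By \eqref{pointwise}, $M(x)$ is an orthogonal projection multiplied by a number in $[0,1]$. Hence, almost everywhere,
\begin{equation}\label{M}
\|M\|\le1,\qquad|M\zeta|^2\le\langle\zeta,M\zeta\rangle\ \text{ for all }\zeta\in\cH,\qquad z=M(Bz+F).
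\end{equation}
The last identity reads $(\Id-MB_2)z=MB_1z+MF$. By \eqref{B2}, we can invert $\Id-MB_2$ in $L^p(\R^d;\cH)$ by a Neumann series. Thus $z=z'+z''$, where
\[
z':=\sum_{n\ge0}(MB_2)^nMB_1z,\qquad z'':=\sum_{n\ge0}(MB_2)^nMF.
\]
From \eqref{B2} and \eqref{B1}, we obtain
\[
\|z''\|_p\le2\|F\|_p,\qquad\|z'\|_p\le2\|B_1z\|_p,\qquad[z']\le2[B_1z]<\infty.
\]
Furthermore, $z'=M(B_2z'+B_1z)=M(Bz'+B_1z'')$. By \eqref{M}, the pair $(z',B_1z'')$ satisfies \eqref{pointwise}. Step~1 and \eqref{B1} then give $[z']\le C[B_1z'']\le C\|F\|_p$. Finally,
\[
\|z'\|_p\le2\|B_1z'\|_p+2\|B_1z''\|_p\le C[z']+C\|z''\|_p\le C\|F\|_p.
\]
Together with the bound on $z''$, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Am} S.-I. Amari, \emph{Dynamics of pattern formation in lateral-inhibition type neural fields}, Biol. Cybernet., 27 (1977), pp.~77--87.

\bibitem{BR} C. Bombach and M. Ragni, \emph{Stabilizability of neural fields from thick subsets}, arXiv:2607.26883, 2026.

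\bibitem{CG} M. A. Cohen and S. Grossberg, \emph{Absolute stability of global pattern formation and parallel memory storage by competitive neural networks}, IEEE Trans. Systems Man Cybernet., 13 (1983), pp.~815--826.

\bibitem{Ev} L. C. Evans, \emph{Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.

\bibitem{Ga} E. D. Garber, \emph{Frequency criteria for the absence of periodic responses}, Autom. Remote Control, 28 (1967).

\bibitem{HDC} W. P. Heath, S. Das, and J. Carrasco, \emph{Multipliers for forced Lurye systems with slope-restricted nonlinearities}, arXiv:2512.24453.

\bibitem{Ho} J. J. Hopfield, \emph{Neurons with graded response have collective computational properties like those of two-state neurons}, Proc. Natl. Acad. Sci. USA, 81 (1984), pp.~3088--3092.

\bibitem{OS} R. P. O'Shea, \emph{An improved frequency time domain stability criterion for autonomous continuous systems}, IEEE Trans. Automat. Control, 12 (1967), pp.~725--731.

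\bibitem{Po} V. M. Popov, \emph{Absolute stability of nonlinear systems of automatic control}, Avtomat. i Telemekh., 22 (1961).

\bibitem{SS} C. E. Shin and Q. Sun, \emph{Stability of localized operators}, J. Funct. Anal., 256 (2009), pp.~2417--2439.

\bibitem{Sj} J. Sj\"ostrand, \emph{Wiener type algebras of pseudodifferential operators}, S\'eminaire \'Equations aux D\'eriv\'ees Partielles 1994--1995, \'Ecole Polytechnique, Exp. No.~IV.

\bibitem{TCC} C. Tamekue, R. Chen, and S. Ching, \emph{On the control of recurrent neural networks using constant inputs}, arXiv:2410.17199, 2024.

\bibitem{TC} C. Tamekue and S. Ching, \emph{Control of neural field equations with step-function inputs}, arXiv:2510.22022, 2025.

\bibitem{TPC} C. Tamekue, D. Prandi, and Y. Chitour, \emph{A mathematical model of the visual MacKay effect}, SIAM J. Appl. Dyn. Syst., 23 (2024), pp.~2138--2178.

\bibitem{VF} R. Veltz and O. Faugeras, \emph{Local/global analysis of the stationary solutions of some neural field equations}, SIAM J. Appl. Dyn. Syst., 9 (2010), pp.~954--998.

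\bibitem{WC} H. R. Wilson and J. D. Cowan, \emph{A mathematical theory of the functional dynamics of cortical and thalamic nervous tissue}, Kybernetik, 13 (1973), pp.~55--80.

\bibitem{Yo} J. A. Yorke, \emph{Periods of periodic solutions and the Lipschitz constant}, Proc. Amer. Math. Soc., 22 (1969), pp.~509--512.

\bibitem{ZF} G. Zames and P. L. Falb, \emph{Stability conditions for systems with monotone and slope-restricted nonlinearities}, SIAM J. Control, 6 (1968), pp.~89--108.

\end{thebibliography}
\end{document}
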